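\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{On the Average Cost of Direct Shaping Codes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direct shaping code limits flash memory wear by giving the cheapest codewords to the input words that have been seen most often. Liu and Siegel showed that, for i.i.d.\ input words and in the absence of errors, its expected average cost tends to the cost of the best fixed dictionary. We give a short proof of this theorem from the rearrangement inequality and the variance of a binomial count. The proof uses no almost sure limit and needs no separate case for words of equal probability. It also shows that, for a fixed cost vector, the expected excess cost per word after $t$ words is $O(t^{-1/2})$, uniformly over the source distribution. We then recover almost sure convergence and the condition for optimality of the code on SLC (one bit per cell) flash. Finally, we give a short martingale proof of Liu and Siegel's error propagation bound, for an i.i.d.\ source and a binary symmetric channel that preserves the order of the word probabilities.
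\end{abstract}

\section{Introduction}

The cells of a NAND flash memory survive only a limited number of program/erase cycles, and the wear in each cycle depends on the value written. In SLC flash, a 0 is more harmful than a 1. A \emph{shaping code} treats wear as a \emph{cost} and encodes the data so that expensive symbols are written less often. We refer to~\cite{LiuJournal} for the general theory.

In~\cite{Sharon}, Sharon et al.\ introduced \emph{direct shaping codes}. These rate-1 codes keep the length-$m$ input words sorted by frequency count and match them to codewords sorted by cost. The main result on their performance is due to Liu and Siegel~\cite[Theorem 6]{LiuSiegel}: for an i.i.d.\ source with word probabilities $P_1\geq P_2\geq\cdots$ and codeword costs $c_1\leq c_2\leq\cdots$, the expected cost per cell tends to $\sum_i P_ic_i/m$.

In~\cite[Appendix C]{LiuISIT}, Liu, Huang, and Siegel gave an earlier argument for this formula. It applies the strong law of large numbers once to show that the dictionary stops changing, and again to average the subsequent costs. The case of equal probabilities, in which the dictionary may change forever, is only asserted. The proof in~\cite{LiuSiegel} follows the same plan, estimates the cost of the initial segment, and passes to expectations by dominated convergence. It treats equal probabilities in a separate paragraph.

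The same update rule is known in list processing as the \emph{counter scheme}, where position $k$ costs $k$. Rivest~\cite{Rivest} observed that the strong law makes this scheme asymptotically optimal, and Shachnai and Hofri~\cite{Shachnai} gave convergence bounds valid for all distributions. The rule is also an instance of \emph{follow the leader}, with one expert for each dictionary. The limit and a rate of order $t^{-1/2}$ can therefore be deduced from general regret bounds, such as that of Hazan et al.~\cite[Theorem 9]{Hazan}, which is proved using Rademacher complexity.

In this paper, we prove the theorem without following the order of the dictionary over time. The current dictionary is the cheapest one for the observed frequencies, and the ideal dictionary is the cheapest one for the true probabilities. Together, these facts bound the excess cost by the distance between the two distributions. The comparison is the standard one for empirical risk minimization, due to Vapnik and Chervonenkis (see~\cite[Lemma 8.2]{DGL}), and we claim no novelty for it. Our point is that here it replaces the entire stability analysis. Since every dictionary uses the same costs in some order, the Cauchy--Schwarz inequality and one variance finish the proof.

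In Section~\ref{sec:model} we describe the code and the cost of a dictionary. In Section~\ref{sec:performance} we prove the theorem and derive two corollaries. In Section~\ref{sec:propagation}, which is independent of the cost analysis, we reprove the error propagation bound of~\cite{LiuSiegel}.

\section{Direct Shaping Codes}\label{sec:model}

\subsection{Source and Encoder}

Let $K=2^m$. The source emits i.i.d.\ words $X_1,X_2,\ldots$ from $\{0,1\}^m=\{\bw_1,\ldots,\bw_K\}$. The word $\bw_i$ has probability $P_i$, and the labels are chosen so that $P_1\geq\cdots\geq P_K\geq0$. The codewords $\by_1,\ldots,\by_K$ are also the elements of $\{0,1\}^m$, listed so that their costs satisfy $c_1\leq\cdots\leq c_K$. For SLC flash, $c_k$ is the number of zeros in $\by_k$, but we allow arbitrary real costs. We write $\bP=(P_i)$ and $\bc=(c_i)$, and $\|\cdot\|$ denotes the Euclidean norm.

Let $n_i(s)$ count the occurrences of $\bw_i$ among $X_1,\ldots,X_s$. After $s$ inputs, the encoder holds a list of the $K$ words in non-increasing order of these counts. If $X_{s+1}$ is in position $k$, the encoder outputs $Y_{s+1}=\by_k$, and only then updates the counts and the list. In~\cite{LiuSiegel}, the initial order is lexicographic and the word just read overtakes every word with which it ties. We allow any initial order and any tie-breaking rule determined by the inputs already read. The decoder maintains its own list in the same way, using the words it has decoded.

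\subsection{Cost of a Dictionary}

We describe the dictionary after $s$ inputs by the vector $\bv_s$ whose $i$th entry is the cost of the codeword then assigned to $\bw_i$. Thus $\bv_s$ is a permutation of $\bc$, determined by $X_1,\ldots,X_s$. The vector of observed frequencies is $\bff_s=(n_i(s)/s)_{i=1}^K$, with $\bff_0=\mathbf{0}$. We need the classical rearrangement inequality~\cite[Theorem 368]{HLP}.

\begin{lemma}\label{lem:rearrangement}
If $a_1\geq\cdots\geq a_K$, then $\sum_i a_ic_i\leq\sum_i a_ic_{\pi(i)}$ for every permutation $\pi$.
\end{lemma}

\begin{IEEEproof}
If $\pi(i)>\pi(i+1)$, exchanging these two values lowers the right side by $(a_i-a_{i+1})(c_{\pi(i)}-c_{\pi(i+1)})\geq0$. Finitely many such exchanges turn $\pi$ into the identity.
\end{IEEEproof}

\begin{example}
Let $\bP=(0.4,0.3,0.2,0.1)$ and $\bc=(0,1,1,2)$, and suppose that $\bff_{10}=(0.2,0.5,0,0.3)$. The list is $\bw_2,\bw_4,\bw_1,\bw_3$, so $\bv_{10}=(1,0,2,1)$. Under $\bP$, the ideal dictionary $\bc$ costs $0.7$ and the current dictionary $\bv_{10}$ costs $0.9$. Under $\bff_{10}$ the comparison is reversed, and they cost $1.1$ and $0.5$.
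\end{example}

\section{Performance of Direct Shaping Codes}\label{sec:performance}

\subsection{Asymptotic Average Cost}

Write $c(Y)$ for the cost of a codeword $Y$. The average cost per word of the first $t$ codewords is
\begin{equation}
C_t=\frac1t\sum_{s=0}^{t-1}c(Y_{s+1}),
\end{equation}
and the average cost per cell is $C_t/m$. The limit below is~\cite[Theorem 6]{LiuSiegel}, whose statement gives the value per cell and whose proof gives the value per word.

\begin{theorem}\label{thm:main}
For every i.i.d.\ source distribution $\bP$, every cost vector $\bc$, and every $t\geq1$, a direct shaping code satisfies
\begin{equation}\label{eq:main}
0\leq E(C_t)-\sum_iP_ic_i\leq\frac{4\|\bc\|}{\sqrt t}.
\end{equation}
In particular, the expected average cost tends to $\sum_iP_ic_i$ per word, or $\sum_iP_ic_i/m$ per cell.
\end{theorem}

\begin{IEEEproof}
Since $X_{s+1}$ is independent of the earlier inputs,
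\begin{equation}\label{eq:next}
E\big(c(Y_{s+1})\mid X_1,\ldots,X_s\big)=\bP\cdot\bv_s.
\end{equation}
Lemma~\ref{lem:rearrangement} gives $\bP\cdot\bc\leq\bP\cdot\bv_s$. Applied to the words in the order of the current list, it also gives $\bff_s\cdot\bv_s\leq\bff_s\cdot\bc$. By these two inequalities, Cauchy--Schwarz, and $\|\bv_s\|=\|\bc\|$,
\begin{equation}\label{eq:key}
0\leq\bP\cdot(\bv_s-\bc)\leq(\bP-\bff_s)\cdot(\bv_s-\bc)\leq2\|\bc\|\,\|\bP-\bff_s\|.
\end{equation}
Each $n_i(s)$ is binomial, so for $s\geq1$,
\begin{equation}\label{eq:variance}
\big(E\|\bP-\bff_s\|\big)^2\leq E\|\bP-\bff_s\|^2=\sum_i\frac{P_i(1-P_i)}{s}\leq\frac1s,
\end{equation}
while $\|\bP-\bff_0\|\leq1$. Taking expectations in~\eqref{eq:key} and averaging over $s=0,\ldots,t-1$ yields
\begin{equation*}
0\leq E(C_t)-\bP\cdot\bc\leq\frac{2\|\bc\|}{t}\Big(1+\sum_{s=1}^{t-1}\frac1{\sqrt s}\Big)\leq\frac{4\|\bc\|}{\sqrt t}.
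\end{equation*}
\end{IEEEproof}

\begin{remark}
Equal probabilities need no separate treatment above, but they cannot be handled by convergence of frequencies alone. Take $m=1$, $\bc=(0,1)$, the update rule of~\cite{LiuSiegel}, and the periodic input $1,0,1,0,\ldots$. Both frequencies tend to $1/2$. However, each word is at the bottom of the list when it arrives, so the average cost is $1$ rather than $1/2$. Equation~\eqref{eq:next} is the step that excludes this behavior for an i.i.d.\ source.
\end{remark}

For distinct probabilities, the proof in~\cite{LiuSiegel} obtains almost sure convergence as an intermediate step. Our proof does not need it, but~\eqref{eq:key} supplies it for all distributions.

\begin{corollary}
For every i.i.d.\ source, $C_t\to\sum_iP_ic_i$ almost surely.
\end{corollary}

\begin{IEEEproof}
The strong law gives $\bff_s\to\bP$ almost surely, and then $\bP\cdot\bv_s\to\bP\cdot\bc$ by~\eqref{eq:key}. By~\eqref{eq:next}, the variables $D_s=c(Y_{s+1})-\bP\cdot\bv_s$ are martingale differences, bounded in absolute value by a constant $b>0$. Azuma's inequality~\cite{Azuma} states that $\Pr\{|\sum_{s<t}D_s|\geq\epsilon t\}\leq2e^{-\epsilon^2t/(2b^2)}$ for $\epsilon>0$. Hence $C_t-t^{-1}\sum_{s<t}\bP\cdot\bv_s\to0$ almost surely by the Borel--Cantelli lemma.
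\end{IEEEproof}

\subsection{Comparison with Optimal Rate-1 Codes}

Consider the SLC costs and an i.i.d.\ source with entropy $H>0$ bits per word. In~\cite[Section III]{LiuJournal}, Liu et al.\ showed that the optimal average cost per word of rate-1 shaping codes is $\hat{\bP}\cdot\bc$, where
\begin{equation}
\hat P_i=\frac{2^{-\mu c_i}}{Z},\qquad Z=\sum_j2^{-\mu c_j},
\end{equation}
and $\mu\geq0$ is chosen so that $\hat{\bP}$ has entropy $H$. As in~\cite[Corollary 7]{LiuSiegel}, we take this value as the benchmark.

\begin{corollary}
For an i.i.d.\ source with $H>0$, the asymptotic cost of the SLC direct shaping code equals $\hat{\bP}\cdot\bc$ if and only if $\bP=\hat{\bP}$. When $\mu>0$, the excess cost per word is $D(\bP\|\hat{\bP})/\mu$, where $D$ is the relative entropy in bits.
\end{corollary}

\begin{IEEEproof}
The asymptotic cost is $\bP\cdot\bc$ by Theorem~\ref{thm:main}. If $\mu=0$, then $H=m$ and both distributions are uniform. If $\mu>0$, then $H=\mu\hat{\bP}\cdot\bc+\log_2Z$ gives
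\begin{equation}
D(\bP\|\hat{\bP})=-H+\mu\bP\cdot\bc+\log_2Z=\mu\,(\bP\cdot\bc-\hat{\bP}\cdot\bc),
\end{equation}
and the left side vanishes exactly when $\bP=\hat{\bP}$.
\end{IEEEproof}

In the remaining case $H=0$, the asymptotic cost is $c_1=0$, which is optimal.

\section{Error Propagation Analysis}\label{sec:propagation}

Now let the codewords pass through a binary symmetric channel with crossover probability $\rho$, independent of the source. We use $x\in\{e,d\}$ to distinguish the encoder from the decoder, and we write $N_i^x(s)=n_i^x(s)-n_{i+1}^x(s)$ for $1\leq i<K$. Following~\cite{LiuSiegel}, the state is \emph{stable} if all these gaps are positive, and a \emph{recurrence} occurs when one of them reaches zero.

In a stable state, both lists are $\bw_1,\ldots,\bw_K$. The next word counted by $x$ is therefore $\bw_i$ with probability $P_i^x$, where
\begin{equation}
P_i^e=P_i,\qquad P_i^d=\sum_j\rho^{d_{ij}}(1-\rho)^{m-d_{ij}}P_j,
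\end{equation}
and $d_{ij}$ is the Hamming distance between the codewords $\by_i$ and $\by_j$. (In~\cite{LiuSiegel} this distance is written in terms of the input words, but the channel acts on the codewords.) As in that paper, we assume that $P_1^d\geq\cdots\geq P_K^d$. We also assume $P_{K-1}^x>0$ for both values of $x$, so that the ratios $\theta_{x,i}=P_{i+1}^x/P_i^x\in[0,1]$ are defined. Let $I_1$ and $I_2$ be the odd and the even indices in $\{1,\ldots,K-1\}$. With the convention $0^0=1$, put
\begin{equation}\label{eq:A}
A(s)=\sum_{x\in\{e,d\}}\ \sum_{r=1}^{2}\Big(1-\prod_{i\in I_r}\big(1-\theta_{x,i}^{N_i^x(s)}\big)\Big).
\end{equation}

The following bound is~\cite[Lemma 4]{LiuSiegel}. It is derived there from the gambler's ruin formula, union bounds, and the independence of recurrences in disjoint pairs of words. We observe instead that the bound is itself a martingale, as in the classical treatment of gambler's ruin~\cite[Theorem 4.8.9]{Durrett}.

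\begin{proposition}\label{prop:recurrence}
Under these assumptions, given a stable state at time $t$, the probability of a later recurrence is at most $A(t)$.
\end{proposition}

\begin{IEEEproof}
Let $\tau$ be the time of the first recurrence after $t$. Before $\tau$, each factor $1-\theta^N$ in~\eqref{eq:A} has zero conditional mean increment, because
\begin{equation*}
P_i^x(\theta^{N+1}-\theta^N)+P_{i+1}^x(\theta^{N-1}-\theta^N)=\theta^{N-1}(1-\theta)(P_{i+1}^x-\theta P_i^x)=0
\end{equation*}
for $\theta=\theta_{x,i}$ and $N\geq1$. The pairs $\{i,i+1\}$ with $i\in I_r$ are disjoint, so one step changes at most one factor of each product. The increment of a product is thus the sum of the increments of its factors, each multiplied by the current values of the others, and it also has zero conditional mean.

Gaps change by at most one per step, so they are nonnegative up to time $\tau$. Until then, all four terms of $A$ lie in $[0,1]$, and at time $\tau$ one of them equals $1$. Hence, for every $s\geq t$,
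\begin{equation*}
\Pr\{\tau\leq s\}\leq E\big(A(\min\{s,\tau\})\big)=A(t).
\end{equation*}
Letting $s\to\infty$ gives the claim.
\end{IEEEproof}

If the first $t$ words are read without error, the encoder and decoder share the same multinomial counts at time $t$. Averaging Proposition~\ref{prop:recurrence} over these counts shows that the probability of an unstable state at some time $s\geq t$ is at most
\begin{equation}
E\big(A(t)\,\mathbf{1}\{\text{stable at time }t\}\big)+\Pr\{\text{not stable at time }t\}.
\end{equation}
This is~\cite[Theorem 5]{LiuSiegel}.

\section{Conclusion}

We derived the asymptotic average cost of direct shaping codes for i.i.d.\ sources by comparing the current dictionary with the ideal one under the true and the observed distributions. The argument covers equal and zero probabilities, applies to any tie-breaking rule based on past inputs, and gives an explicit bound at every length. We also showed that, under the assumptions of Section~\ref{sec:propagation}, the known bound on error propagation follows from a single stopped martingale.

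\end{document}
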